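# Minimax limits for estimating the misspecification penalty in model selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized information criteria of Lv and Liu (2014) account for misspecification through the trace and log-determinant of a covariance contrast matrix. We study how accurately these quantities can be estimated from an $n\times d$ deterministic design and independent responses with bounded eighth central moments and variances in a known interval $[v_0,v_1]$. Let $\Delta$ be the sum of squared leverages. In generalized linear models with a smooth cumulant function whose curvature is bounded above and below, the minimax error for the log-determinant has order $\sqrt\Delta+\Delta+M$ for every design. Here $M\le d$ bounds the leverage-weighted squared misfit of the mean. In linear regression with a correct mean, equal leverages and $\sqrt n\ll d\ll n$, this error is asymptotically $(v_1-v_0)^2d^2/(16v_0v_1n)$, whereas the trace has rate $d/\sqrt n$. If the regression errors are known to be Gaussian, the two rates coincide for every design with leverages at most $c/(\log n)^3$. This does not extend to all $d=o(n)$. In a Gaussian one-way layout with odd group size, the minimax error jumps from $n^{1/2+o(1)}$ to $n^{1-o(1)}$ as the group size falls through $\log_2\log n$.

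## 1. Introduction

Suppose that $n$ independent responses are recorded together with deterministic covariates, and that several regression models are to be compared although none need be true. For working models that are generalized linear models (GLMs), Lv and Liu (2014) proposed the generalized AIC (GAIC), the generalized BIC (GBIC) and the generalized BIC with prior probability ($\mathrm{GBIC}_p$). These criteria involve a $d\times d$ matrix $H_n$ that contrasts the true covariance of the score with its covariance under the working model. The trace of $H_n$ goes back to Takeuchi (1976). The two Bayesian criteria require its log-determinant.

Lv and Liu proved that a simple plug-in estimator of $H_n$ is consistent in correctly specified models of fixed dimension. They observed numerically that the trace and the log-determinant behave differently as estimation problems, and called for a theory of both, particularly in high dimensions. Basu, Feng and Lv (2014) and Demirkaya, Feng, Basu and Lv (2018) extended the consistency to $d=o(n^{1/4})$, under further restrictions that include a bound on the misfit of the mean. Some such bound is needed: with unrestricted means, the sandwich estimator is conservative (Fahrmeir, 1990) and no consistent alternative exists (Bachoc, Preinerstorfer and Steinberger, 2020; Kuchibhotla, Brown and Buja, 2018).

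Two other lines of work are close. Linear functions of heteroscedastic variances can be estimated without bias even with many regressors (Hartley, Rao and Kiefer, 1969; Cattaneo, Jansson and Newey, 2018; Kline, Saggio and Sølvsten, 2020). Cai, Liang and Zhou (2015) obtained minimax results for the log-determinant of a covariance matrix from i.i.d. Gaussian vectors, where the plug-in bias is a known constant. In our problem each observation has its own unknown variance, and the bias depends on all of them. We know of no minimax rates for this problem.

In this paper we obtain such rates. For the GLMs described in Section 4.1 and every design, we match upper and lower bounds for $\log|H_n|$. With equal leverages and a correct mean, the plug-in estimator is consistent for $d=o(n^{1/2})$, and no estimator has vanishing worst-case error beyond that range.

Past this point the trace and the log-determinant separate. In linear regression, we show that part of $\log|H_n|$, of order $d^2/n$, cannot be learned when the error distributions are unknown, and we find its exact constant when $d=o(n)$. For Gaussian errors, we construct an estimator that removes this obstruction up to $d$ of order $n/(\log n)^3$. An example then shows that a different obstruction appears at $d=n/\log_2\log n$.

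Section 2 sets up the problem and Section 3 presents the minimax bounds. Section 4 collects the conditions and auxiliary results, Section 5 treats the example, and Section 6 discusses what remains open. The proofs are in the Appendix.

## 2. Model misspecification and the covariance contrast matrix

### 2.1. Working models and generalized criteria

Let $Y=(Y_1,\dots,Y_n)^T$ have true distribution $G$, and write $\varepsilon=Y-EY$ and $s_i=\mathrm{var}(Y_i)$. The design matrix $X$ has rows $x_i^T$. The working GLM has a fixed cumulant function $b$ and quasi-log-likelihood
$$\ell_n(Y,\beta)=\sum_i\{Y_ix_i^T\beta-b(x_i^T\beta)\}.$$
Let $\widehat\beta_n$ be its maximizer, the quasi-maximum likelihood estimator (QMLE), and let $\beta_{n,0}$ maximize its expectation. With $\mu(\theta)=(b'(\theta_i))_{i\le n}$, the misfit of the mean is
$$r=EY-\mu(X\beta_{n,0}),\qquad X^Tr=0 .$$
By linear regression we mean the case $b(\theta)=\theta^2/2$.

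Put $D(z)=X^T\mathrm{diag}(z)X$, and let $\circ$ be the Hadamard product. The covariance contrast matrix is
$$H_n=A_n^{-1}B_n,\qquad A_n=D\{b''(X\beta_{n,0})\},\qquad B_n=D(s).$$
Our targets are $T=\mathrm{tr}(H_n)$ and $L=\log|H_n|$. If they were known, GAIC, GBIC and $\mathrm{GBIC}_p$ would add to $-2\ell_n(Y,\widehat\beta_n)$ the respective penalties
$$2T,\qquad d\log n-L,\qquad d\log n+T-L. \tag{1}$$
We call these the oracle criteria. The nonnegative quantity $T-L-d$ is the misspecification penalty of $\mathrm{GBIC}_p$.

The simple estimator of Lv and Liu is $\widehat H_n=\widehat A_n^{-1}\widehat B_n$, where
$$\widehat A_n=D\{b''(X\widehat\beta_n)\},\qquad \widehat B_n=D(e\circ e),\qquad e=Y-\mu(X\widehat\beta_n).$$

### 2.2. Leverages and minimax risk

Both targets depend on $X$ only through its column space, so we take $X^TX=I_d$ throughout. Let $P=XX^T$ and
$$h_i=P_{ii},\qquad h=\max_ih_i,\qquad \Delta=\sum_ih_i^2 .$$
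Then $d^2/n\le\Delta\le hd$, with equality when all leverages $h_i$ are equal.

For $0\le M\le d$, let $\mathcal G(M)$ be the class of true distributions that satisfy Condition 2 in Section 4.1 and
$$\sum_ih_ir_i^2\le M.$$
Condition 2 asks for independence, bounded eighth central moments and $s_i\in[v_0,v_1]$. In $\mathcal G(0)$ the mean is correctly specified, apart from irrelevant rows with $x_i=0$, while the variances and error distributions may be misspecified.

The minimax risk for a target $F$ over a class $\mathcal G$ is
$$R(F;\mathcal G)=\inf_{\widehat F}\sup_{G\in\mathcal G}E_G|\widehat F-F(G)| .$$
Positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on the constants in Conditions 1 and 2.

Fix a smooth compactly supported function $\phi$ that equals the logarithm on a neighborhood of $[v_0,v_1]$. For symmetric $W$, let $\Phi(W)=\mathrm{tr}\,\phi(W)$. This truncated log-determinant guards against nearly singular estimates.

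## 3. Minimax bounds in misspecified models

### 3.1. Optimal rate in misspecified GLMs

**Theorem 1.** *Under Conditions 1 and 2 in Section 4.1, for every design and every $0\le M\le d$,*
$$R(L;\mathcal G(M))\asymp\sqrt\Delta+\Delta+M. \tag{2}$$
*The estimators $\Phi(\widehat B_n)-\log|\widehat A_n|$ of $L$ and $\mathrm{tr}(\widehat H_n)$ of $T$ both have risk at most $C(\sqrt\Delta+\Delta+M)$. Along any sequence of designs, each of $R(T;\mathcal G(M))$ and $R(L;\mathcal G(M))$ tends to zero if and only if $\Delta+M\to0$.*

When $\Delta+M\to0$, the proof gives $\|\widehat B_n-B_n\|=o_P(1)$. The truncation is then inactive with probability tending to one, so $\log|\widehat H_n|$ itself is consistent.

For comparison, let $\Delta\asymp d^2/n$, $d=O(n^a)$ and $\sum_ir_i^4=O(n^u)$. Theorem 2 of Demirkaya et al. (2018) requires $a<1/4$ and $u<1-4a$. Since $\sum_ih_ir_i^2\le(\Delta\sum_ir_i^4)^{1/2}$, it suffices under our conditions that $a<1/2$ and $u<1-2a$.

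The terms in (2) have different sources. The first is sampling error. The third quantifies the known confounding of unexplained means with noise. The second arises because irregular variances look like a heavier-tailed error distribution with constant variance, and the two situations have different log-determinants.

### 3.2. Trace versus log-determinant in linear regression

We next evaluate the second term exactly. For $s\in[v_0,v_1]^n$, define
$$g_i(s)=x_i^TD(s)^{-1}x_i,\qquad \psi(t)=(t-v_0)(v_1-t),$$
$$\Gamma(s)=\sum_ig_i(s)^2\psi(s_i),\qquad \Gamma_*=\max_s\Gamma(s).$$

**Definition 1.** In linear regression with $h\le1/3$, let $Q=I_n-P$ and let $\widehat s=(Q\circ Q)^{-1}(e\circ e)$ be the variance estimator of Hartley et al. (1969). Put $\widetilde B_n=D(\widehat s)$ and $\widehat g_i=x_i^T\phi'(\widetilde B_n)x_i$, and define
$$\widetilde T=\mathrm{tr}(\widetilde B_n),\qquad \widetilde L=\Phi(\widetilde B_n)-\frac12\sum_i\widehat g_i^{\,2}\psi(e_i^2)+\frac{\Gamma_*}4 .$$

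The middle term of $\widetilde L$ removes the estimable part of the bias. The last term centers the remaining bias in its possible range.

**Theorem 2.** *Consider linear regression under Conditions 1 and 2, with $h\le1/3$.*

*(a) $R(T;\mathcal G(0))\asymp\sqrt\Delta$, and $\widetilde T$ attains this rate.*

*(b) For $F=L$ and for $F=T-L$,*
$$R(F;\mathcal G(0))=\Gamma_*/4+O(\sqrt\Delta+\sqrt h\,\Delta).$$
*The upper bounds are attained by $\widetilde L$ and $\widetilde T-\widetilde L$, respectively.*

*(c) With $\gamma=(v_1-v_0)^2/(4v_0v_1)$, we have $\gamma\Delta\le\Gamma_*\le\gamma hd$.*

*In particular, if $h\sim d/n$, $d/\sqrt n\to\infty$ and $d/n\to0$, then*
$$R(T;\mathcal G(0))\asymp\frac d{\sqrt n},\qquad R(L;\mathcal G(0))\sim\frac{(v_1-v_0)^2}{16v_0v_1}\,\frac{d^2}n .$$

The lower bound covers every estimator, including bootstrap and regularized ones. The error is small relative to $d\log n$, but that term cancels between models of equal size. The next proposition shows that the unlearnable part can then decide the comparison.

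**Proposition 1.** *Let $Z$ be any $(n/2)\times d$ matrix of full column rank, with $d/n^{2/3}\to\infty$. Consider the two linear regressions with designs $(Z^T,0)^T$ and $(0,Z^T)^T$. For every selection rule there is a true distribution, with mean zero and satisfying Condition 2, under which the rule disagrees with both the oracle GBIC and the oracle $\mathrm{GBIC}_p$ with probability at least $1/2-o(1)$.*

### 3.3. Gaussian errors

In linear regression, let
$$\mathcal N=\{N(X\beta,\mathrm{diag}(s)):\beta\in\mathbb R^d,\ s\in[v_0,v_1]^n\}\subset\mathcal G(0).$$
No single $s_i$ is consistently estimable in this class. Nevertheless, polynomials in $s$ of degree of order $\log n$ can be estimated without bias when the leverages are small. We combine this with polynomial approximation, as Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011) did for other functionals. The use of complex variables to cancel bias is borrowed from the measurement error literature (Stefanski, 1989).

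Let $\bar v=(v_0+v_1)/2$, let $K=\lceil C_0\log n\rceil$ for a large constant $C_0$, and put
$$q(z)=\log\bar v-\sum_{k=1}^{K-1}(1-z/\bar v)^k/k .$$
Partition the observations into cells $I_{lj}$, with $l,j\in\{0,\dots,K-1\}$, such that
$$\frac1{2K^2}I_d\preceq\sum_{i\in I_{lj}}x_ix_i^T\preceq\frac3{2K^2}I_d. \tag{3}$$
Such a partition exists under the hypothesis of Theorem 3. Let $\widehat\beta_{lj}$ be the least squares estimator from $I_{lj}$, and call $\bigcup_jI_{lj}$ block $l$. With $\mathrm i=\sqrt{-1}$, define
$$\omega_j=e^{\mathrm i\pi j/K}\Big/\sum_{k=0}^{K-1}e^{\mathrm i\pi k/K},\qquad 0\le j<K .$$
Indices of blocks and weights are read modulo $K$.

We use mutually independent auxiliary variables, independent of $Y$. Each $\nu_l$ is uniform on $\{0,\dots,K-1\}$. Each $Z_i$ equals $3e^{\mathrm i\theta_i}$, where $\theta_i$ has density
$$\frac1{2\pi}\Big\{1+2\sum_{k\ge1}\frac{\cos k\theta}{3^k(2k-1)!!}\Big\},\qquad0\le\theta<2\pi .$$
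The density is nonnegative because $2\sum_{k\ge1}3^{-k}=1$. It gives $EZ_i^k=1/(2k-1)!!$.

**Definition 2.** Let $\beta_l^*=\sum_j\omega_{j+\nu_l}\widehat\beta_{lj}$, and for $i$ in block $l$ let $e_i^*=Y_i-x_i^T\beta^*_{l+1}$. Define
$$B^*=\sum_iZ_i(e_i^*)^2x_ix_i^T,\qquad L^*=\mathrm{Re}\,E\{\mathrm{tr}\,q(B^*)\mid Y\}.$$
The stars are labels and do not denote conjugation.

**Theorem 3.** *There is $c>0$ such that, in linear regression with $n\ge3$ and $h\le c/(\log n)^3$,*
$$R(L;\mathcal N)\asymp\sqrt\Delta ,$$
*and $L^*$ attains this rate.*

For Gaussian errors in this range, the log-determinant is therefore no harder than the trace. Section 5 shows that the exponent 3 cannot be replaced by any number below $1/3$.

## 4. Technical conditions and results

### 4.1. Technical conditions

**Condition 1.** $X$ has full column rank, and $b$ is four times continuously differentiable. For some $c_0>0$, we have $c_0\le b''\le c_0^{-1}$ and $|b'''|+|b''''|\le c_0^{-1}$ on $\mathbb R$.

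**Condition 2.** The $Y_i$ are independent real random variables with $v_0\le s_i\le v_1$ and $E\varepsilon_i^8\le\kappa$. Here $0<v_0<v_1$ are known and $\kappa\ge105v_1^4$.

The two-sided bound on $b''$ is also assumed by Demirkaya et al. (2018). It guarantees that $\widehat\beta_n$ and $\beta_{n,0}$ exist and are unique. For logistic or Poisson regression with a known bound on $\max_i|x_i^T\beta_{n,0}|$, one can alter $b$ outside the corresponding interval so that Condition 1 holds. This changes neither $\beta_{n,0}$ nor $H_n$, so the upper bounds in Theorem 1 apply to the altered QMLE.

The bound on $\kappa$ ensures that Condition 2 admits normal distributions with variances in $[v_0,v_1]$, and their mixtures with a common mean. Our lower bounds use only these distributions. We make no lower bound claim for binary responses, whose variances are determined by their means.

### 4.2. Auxiliary results

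Write $\|\cdot\|$ for the Euclidean and operator norms, and $\|W\|_p$ for the Schatten $p$-norm of a matrix. Since $\|x_i\|^2=\sum_jP_{ij}^2=h_i$, for real $z$ and symmetric $W$ we have
$$\|D(z)\|_1\le\sum_ih_i|z_i|,\quad \|D(z)\|_2^2=z^T(P\circ P)z\le\sum_ih_iz_i^2,\quad \sum_i(x_i^TWx_i)^2\le h\|W\|_2^2. \tag{4}$$
Also $\|D(z)\|\le\max_i|z_i|$, even for complex $z$.

**Lemma 1.** *For $k=1,2,3$ and symmetric $W,U_1,\dots,U_k$, the $k$th derivative of $\Phi$ satisfies*
$$|\Phi^{(k)}(W)[U_1,\dots,U_k]|\le C\prod_j\|U_j\|_k.$$
*Moreover, $\|\phi'(W)-\phi'(W')\|_2\le C\|W-W'\|_2$ for symmetric $W,W'$.*

**Lemma 2.** *Let $s\in[v_0,v_1]^n$, and let $\zeta_i$ be independent and centered with $E\zeta_i^4\le C$. Then $E\|D(\zeta)\|_2^2=\sum_ih_i^2E\zeta_i^2$, $\mathrm{var}\,\Phi(D(s+\zeta))\le C\Delta$, and*
$$E\Phi(D(s+\zeta))=\log|D(s)|-\frac12\sum_ig_i(s)^2E\zeta_i^2+O(\sqrt h\,\Delta).$$

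**Lemma 3.** *Assume Condition 1, and let the responses be independent with $E\varepsilon_i^8\le\kappa$. Put $\Sigma=\mathrm{diag}\{b''(X\beta_{n,0})\}$, $\Pi=XA_n^{-1}X^T$ and $f=\Pi\varepsilon$. Then $Ef_i^4\le Ch_i^2$, and*
$$\mu(X\widehat\beta_n)-\mu(X\beta_{n,0})=\Sigma f+u,\qquad E\|u\|^2\le C\Delta,\qquad\|\Sigma f+u\|\le C\|X^T\varepsilon\|.$$
*Furthermore $E\|\widehat A_n-A_n\|_2^2\le C\Delta$, and for deterministic $W$ with $\|W\|\le C$,*
$$E\big|\log|\widehat A_n|-\log|A_n|\big|+E\big|\mathrm{tr}\{(\widehat A_n^{-1}-A_n^{-1})W\}\big|\le C(\sqrt\Delta+\Delta).$$

The last lemma is the standard method of two priors (Tsybakov, 2009, Chapter 2).

**Lemma 4.** *Let $\pi_0,\pi_1$ be priors on $G$, giving marginal laws $P_0,P_1$ for $Y$.*

*(a) If both priors are supported on $\mathcal G$ and $P_0=P_1$, then $2R(F;\mathcal G)\ge|E_{\pi_0}F-E_{\pi_1}F|$.*

*(b) Suppose that $P_0$ and $P_1$ are within total variation distance $1/4$. If $\pi_0(G\in\mathcal G,F\le t)\ge3/4$ and $\pi_1(G\in\mathcal G,F\ge t+\delta)\ge3/4$, then $R(F;\mathcal G)\ge\delta/16$.*

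## 5. An example: the Gaussian one-way layout

Let $n=md$, and fit a separate mean to each of $d$ groups of $m$ observations. This is the design of Neyman and Scott (1948), here with a separate unknown variance for every observation. All leverages equal $1/m$, so $\Delta=d/m$. The target $L$ is the sum over groups of the logarithm of the average variance in the group.

**Theorem 4.** *Consider this linear regression with odd $m\ge3$, which may vary with $n$. Fix $\alpha>0$ and let $n\to\infty$.*

*(a) $R(L;\mathcal N)\ge d\exp(-C2^m\log m)$. Hence $R(L;\mathcal N)=n^{1-o(1)}$ if $m\le(1-\alpha)\log_2\log n$.*

*(b) $R(L;\mathcal N)=\sqrt\Delta\,n^{o(1)}$ if $m\ge(1+\alpha)\log_2\log n$.*

*(c) $R(L;\mathcal N)/\sqrt d\to\infty$ if $m\le(\log n)^{1/3-\alpha}$. In particular, the rate $\sqrt\Delta$ is then unattainable.*

A constant estimator has risk $O(d)$. Below the threshold in (a), the data therefore improve on a constant by no power of $n$. For fixed odd $m$, even $L/d$ cannot be estimated with vanishing worst-case error.

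Part (a) rests on the heat equation, a familiar source of nonidentifiability in location-scale normal mixtures (Teicher, 1960; Nguyen and Nguyen, 2026). With one mean and $m$ variances, it yields a differential equation of order $2^{m-1}$ in the variances. This explains the iterated logarithm.

Oddness is essential. For even $m$, a contrast with entries $\pm1$ has variance equal to the sum of the variances in the group. The logarithm of its square, suitably centered and summed over groups, estimates $L$ without bias and with risk $O(\sqrt d)$.

## 6. Discussions

Theorem 1 identifies the full range in which the trace and log-determinant of the simple estimator are uniformly consistent, and shows that no other estimator enlarges it. Beyond that range, Theorems 2 and 3 show that the log-determinant is harder than the trace when the error distributions are unknown, and equally easy for Gaussian errors with small leverages.

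These are worst-case statements about unstructured variances and a given candidate model. They do not rule out gains from a smooth variance function, and they do not concern uniformity over a large collection of models.

Several questions remain. The exact constant is proved only for linear regression with vanishing leverages. The best exponent of the logarithm in Theorem 3 lies between $1/3$ and $3$. We do not know whether the nearly parametric rate in Theorem 4(b) holds for all designs with the same leverages. We have also not studied the computation of $L^*$ or the finite-sample performance of the new estimators.

## Appendix A. Proofs

### A.1. Proofs of Lemmas 1–4

*Lemma 1.* Write $\Phi(W)=\int\widehat\phi(t)\,\mathrm{tr}(e^{\mathrm itW})\,dt$, where $\widehat\phi$ decays faster than any power. By Duhamel's formula, the $k$th derivative of $\mathrm{tr}(e^{\mathrm itW})$ is $(\mathrm it)^k$ times an average of traces of products of the $U_j$ and unitary matrices. Hölder's inequality bounds it by $|t|^k\prod_j\|U_j\|_k$. Integration gives the first claim. The second follows from the case $k=2$, since $\Phi^{(1)}(W)[U]=\mathrm{tr}\{\phi'(W)U\}$.

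*Lemma 2.* The first identity follows from (4). By Lemma 1, replacing $\zeta_i$ with an independent copy $\zeta_i'$ changes $\Phi$ by at most $Ch_i|\zeta_i-\zeta_i'|$. The Efron–Stein inequality then gives the variance bound.

In $E\,\mathrm{tr}\,D(\zeta)^4$ only paired indices contribute. Since $P_{ij}^2\le h_ih_j$,
$$E\|D(\zeta)\|_4^4\le C\sum_{i,j}h_ih_jP_{ij}^2\le Ch\Delta .$$
The Cauchy–Schwarz inequality yields $E\|D(\zeta)\|_3^3\le C\sqrt h\,\Delta$. Now expand $\Phi$ to second order at $D(s)$, near which it is the log-determinant, and bound the remainder by Lemma 1.

*Lemma 3.* The spectra of $A_n$ and $\widehat A_n$ lie in $[c_0,c_0^{-1}]$. Hence $\|\Pi\|\le C$, and both $\Pi_{ii}$ and $\sum_j\Pi_{ij}^2$ are at most $Ch_i$. This gives $Ef_i^4\le Ch_i^2$.

Let $\theta=X\beta_{n,0}$. Since $X^Tr=0$ and $X^T\Sigma f=X^T\varepsilon$, the score at $\beta_{n,0}+A_n^{-1}X^T\varepsilon$ equals
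$$-X^T\{\mu(\theta+f)-\mu(\theta)-\Sigma f\}.$$
The vector in braces has norm at most $C\|f\circ f\|$. By strong concavity of $\ell_n$,
$$t:=X(\widehat\beta_n-\beta_{n,0})=f+t',\qquad\|t'\|\le C\|f\circ f\| .$$
As $\mu$ is Lipschitz, also $\|u\|\le C\|f\circ f\|$, and $E\|f\circ f\|^2\le C\Delta$. Strong concavity applied at $\beta_{n,0}$ gives $\|t\|\le C\|X^T\varepsilon\|$, and so the bound on $\|\Sigma f+u\|$.

Next, $\widehat A_n-A_n=D(z)$, with $|z_i|\le C|t_i|$ and $z_i=b'''(\theta_i)t_i+O(t_i^2)$. We have $E\sum_ih_it_i^2\le C\Delta$, so (4) gives $E\|D(z)\|_2^2\le C\Delta$. For $w_i=x_i^TWx_i=O(h_i)$,
$$\mathrm{tr}\{WD(z)\}=\sum_iw_ib'''(\theta_i)f_i+\sum_iw_ib'''(\theta_i)t_i'+O\Big(\sum_ih_it_i^2\Big).$$
These terms have expected absolute values $O(\sqrt\Delta)$, $O(\Delta)$ and $O(\Delta)$. The last claim follows by expanding $\log|A|$ and $\mathrm{tr}(A^{-1}W)$ to first order at $A_n$, with remainders $O(\|D(z)\|_2^2)$.

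*Lemma 4.* Let $\widehat F$ have maximal risk $R'<\infty$. In (a), both prior means of $F$ lie within $R'$ of the common marginal mean of $\widehat F$. In (b), the test $\widehat F>t+\delta/2$ has both error probabilities at most $1/4+2R'/\delta$, while their sum is at least $3/4$. ∎

### A.2. Proof of Theorem 1

*Upper bounds.* Put $\rho=\sqrt\Delta+\Delta+M$ and $a=r-\Sigma f$. Lemma 3 gives $e=\varepsilon+a-u$. Thus $\widehat B_n-B_n=D(z')+D(z'')$, where
$$z_i'=\varepsilon_i^2-s_i+2\varepsilon_ia_i,\qquad z_i''=(a_i-u_i)^2-2\varepsilon_iu_i .$$
We have $E(1+\varepsilon_i^2)a_i^2\le C(r_i^2+h_i)$ and
$$E\sum_ih_i|\varepsilon_iu_i|\le(v_1\Delta\,E\|u\|^2)^{1/2}\le C\Delta.$$
By (4) and Lemma 2,
$$E\|D(z'')\|_1+E\|D(z')\|_2^2\le C(\Delta+M). \tag{5}$$

For deterministic $W$ with $\|W\|\le C$, put $w_i=x_i^TWx_i$. Then
$$\mathrm{tr}\{WD(z')\}=\sum_iw_i(\varepsilon_i^2-s_i)+2\sum_iw_ir_i\varepsilon_i-2\varepsilon^T\mathrm{diag}(w)\Sigma\Pi\varepsilon .$$
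The first two sums are centered, with variances $O(\Delta)$ and $O(hM)$. The quadratic form has mean $O(\Delta)$ and variance at most $C\|\mathrm{diag}(w)\Sigma\Pi\|_2^2\le C\Delta$. Since $\sqrt{hM}\le\sqrt\Delta+M$,
$$E|\mathrm{tr}\{WD(z')\}|\le C\rho. \tag{6}$$

Lemma 1 gives
$$|\Phi(\widehat B_n)-\log|B_n||\le|\mathrm{tr}\{B_n^{-1}D(z')\}|+C\|D(z')\|_2^2+C\|D(z'')\|_1 .$$
For the trace,
$$\begin{aligned}|\mathrm{tr}(\widehat H_n)-T|\le{}&|\mathrm{tr}\{(\widehat A_n^{-1}-A_n^{-1})B_n\}|+|\mathrm{tr}\{A_n^{-1}D(z')\}|\\&+C\|\widehat A_n-A_n\|_2\|D(z')\|_2+C\|D(z'')\|_1 .\end{aligned}$$
Both upper bounds follow from (5), (6) and Lemma 3.

*The term $\sqrt\Delta$.* Let $\mu_0=b'(0)$. Compare two normal laws with all means equal to $\mu_0$, and with variances $v_0$ and $v_0+th_i/\sqrt\Delta$, where $t$ is a small constant. Both have $\beta_{n,0}=0$. Their Kullback–Leibler divergence is at most $Ct^2$, so they are within total variation distance $1/4$. Along the segment between them, $\partial L/\partial s_i\ge h_i/v_1$ and $\partial T/\partial s_i=h_i/b''(0)$. Lemma 4(b) gives the lower bound $c\sqrt\Delta$ for both targets. In linear regression, this bound also holds over $\mathcal N$.

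*The term $\Delta$.* For $s\in[v_0,v_1]^n$, let $G^s$ be the product law whose $i$th factor is the mixture of $N(\mu_0,v_0)$ and $N(\mu_0,v_1)$ with variance $s_i$. Let $S_i\in\{v_0,v_1\}$ be independent with means $s_i$. Averaging $G^S$ over $S$ gives exactly $G^s$. All these laws lie in $\mathcal G(0)$ and share the same $A_n$. By Lemma 4(a),
$$2R(L;\mathcal G(0))\ge\log|D(s)|-E\log|D(S)|. \tag{7}$$
Take $s_i=\bar v$. The matrix $U=D(S)/\bar v-I_d$ is centered, with eigenvalues in $(-1,1)$, where $\log(1+x)\le x-x^2/4$. Hence
$$d\log\bar v-E\log|D(S)|\ge E\|U\|_2^2/4\ge c\Delta. \tag{8}$$

*The term $M$.* We show that both risks are at least $cM$ whenever $M\ge C_1(\sqrt\Delta+\Delta)$, with $C_1$ large. Let $\tau^2=c_1M/d$, where $c_1\le v_1-v_0$ is small. Draw $\xi\sim N(0,\tau^2I_n)$ and put
$$G_\xi=N(\mu_0\mathbf 1+\xi,(v_1-\tau^2)I_n).$$
The average of these laws is $G_*=N(\mu_0\mathbf 1,v_1I_n)\in\mathcal G(0)$.

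The parameter $\beta_{n,0}$ of $G_\xi$ is the QMLE computed from the artificial response $\mu_0\mathbf 1+\xi$. We apply Lemma 3 to that response. First, the misfit of $G_\xi$ satisfies
$$E\sum_ih_ir_i^2\le2d\tau^2+CE\|X^T\xi\|^2\le Cd\tau^2\le M/8 .$$
So $G_\xi\in\mathcal G(M)$ with probability at least $7/8$. Second, with probability at least $7/8$, the values of $\log|A_n|$ and $\mathrm{tr}(A_n^{-1})$ under $G_\xi$ are within $C(\sqrt\Delta+\Delta)$ of those under $G_*$.

Meanwhile $B_n$ falls from $v_1I_d$ to $(v_1-\tau^2)I_d$. On the intersection of the two events, both targets are therefore smaller under $G_\xi$ by at least
$$cd\tau^2-C(\sqrt\Delta+\Delta)\ge c'M.$$
Lemma 4(b) applies.

These bounds prove (2). If $R(T;\mathcal G(M))\to0$, the first lower bound forces $\Delta\to0$, and the last then forces $M\to0$. ∎

### A.3. Proof of Theorem 2

Here $A_n=I_d$ and $e=Q\varepsilon$. Since $P\circ P$ is positive semidefinite,
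$$Q\circ Q=I_n-2\,\mathrm{diag}(h_i)+P\circ P\succeq I_n/3.$$
Write $e\circ e=(Q\circ Q)(\varepsilon\circ\varepsilon)+\xi$, where $\xi_i=\sum_{j\ne k}Q_{ij}Q_{ik}\varepsilon_j\varepsilon_k$.

For $W=\mathrm{diag}(w)$, the off-diagonal part of $QWQ$ equals that of $PWP-PW-WP$. Therefore
$$\mathrm{var}(w^T\xi)\le C\|PW\|_2^2\le Ch\|w\|^2 .$$
It follows that $\widehat s=\varepsilon\circ\varepsilon+\eta$, with
$$E\eta=0,\qquad\mathrm{cov}(\eta)\preceq ChI_n,\qquad E\|D(\eta)\|_2^2=\mathrm{tr}\{(P\circ P)\mathrm{cov}(\eta)\}\le Ch\Delta. \tag{9}$$

*Part (a).* By (9), $\widetilde T=\sum_ih_i\widehat s_i$ is unbiased with variance $O(\Delta)$. The lower bound was proved in Section A.2.

*Part (b), lower bound.* The variables in (7) have $\mathrm{var}(S_i)=\psi(s_i)$. By Lemma 2, the right side of (7) is $\Gamma(s)/2+O(\sqrt h\,\Delta)$. Maximize over $s$. The same argument applies to $T-L$, because $T$ is linear in $s$.

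*Part (b), upper bound.* Write $U\approx V$ if $E|U-V|\le C(\sqrt\Delta+\sqrt h\,\Delta)$. Put $g_i=g_i(s)$ and $B'=D(\varepsilon\circ\varepsilon)$. Note that $|g_i|+|\widehat g_i|\le Ch_i$. By Lemma 1,
$$\Big|\Phi(\widetilde B_n)-\Phi(B')-\sum_ig_i\eta_i\Big|\le C\{\|B'-B_n\|_2+\|D(\eta)\|_2\}\|D(\eta)\|_2 .$$
Using (9), and Lemma 2 with $\zeta_i=\varepsilon_i^2-s_i$, we obtain
$$\Phi(\widetilde B_n)\approx\Phi(B')\approx L-\frac12\sum_ig_i^2\,\mathrm{var}(\varepsilon_i^2). \tag{10}$$

We next claim that
$$\sum_i\widehat g_i^{\,2}\psi(e_i^2)\approx\sum_i\widehat g_i^{\,2}\psi(\varepsilon_i^2)\approx\sum_ig_i^2\psi(\varepsilon_i^2)\approx\sum_ig_i^2E\psi(\varepsilon_i^2). \tag{11}$$
The first step holds because $E(e_i-\varepsilon_i)^4\le Ch^2$, so that $E|\psi(e_i^2)-\psi(\varepsilon_i^2)|\le C\sqrt h$. For the second, (4) and Lemma 1 give
$$E\sum_i(\widehat g_i-g_i)^2\le ChE\|\widetilde B_n-B_n\|_2^2\le Ch\Delta.$$
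The expected error is thus at most $C(h\Delta)^{1/2}\{\sum_ih_i^2E\psi(\varepsilon_i^2)^2\}^{1/2}\le C\sqrt h\,\Delta$. The third step holds because the variance of the sum is at most $C\sum_ih_i^4$.

Finally, $E\psi(\varepsilon_i^2)=\psi(s_i)-\mathrm{var}(\varepsilon_i^2)$. The unknown fourth moments cancel between (10) and (11), leaving
$$\widetilde L-L\approx\Gamma_*/4-\Gamma(s)/2\in[-\Gamma_*/4,\Gamma_*/4].$$
Together with part (a), this proves both upper bounds.

*Part (c).* The maximum of $\psi(t)/t^2$ on $[v_0,v_1]$ is $\gamma$. Constant vectors $s$ give $\Gamma_*\ge\gamma\Delta$.

Conversely, let $B=D(s)$. Then $D(s\circ s)\succeq B^2$ because $I_n\succeq P$, and hence $D(\psi(s))\preceq\psi(B)$. Also $g_i(s)^2\le h\,x_i^TB^{-2}x_i$. Therefore
$$\Gamma(s)\le h\,\mathrm{tr}\{B^{-2}D(\psi(s))\}\le h\,\mathrm{tr}\{B^{-2}\psi(B)\}\le\gamma hd.\qquad∎$$

### A.4. Proof of Proposition 1

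Choose $J$ uniformly from $\{1,2\}$. On half $J$ of the observations use the random law $G^S$ from (8), with $\mu_0=0$. On the other half use its average. Marginally, the $Y_i$ are i.i.d. with variance $\bar v$ and independent of $J$.

For each model, $2\ell_n(Y,\widehat\beta_n)=\|PY\|^2=\bar vd+O_P(\sqrt d)$ and $T=\bar vd+O_P(\sqrt\Delta)$. By (8) and Lemma 2, the log-determinant of model $3-J$ exceeds that of model $J$ by at least $c\Delta-O_P(\sqrt\Delta)$.

Since $\Delta\ge d^2/n\gg\sqrt d$, both oracle criteria choose model $3-J$ with probability tending to one. Any rule based on $Y$ chooses it with probability $1/2$. The claimed bound holds on average over the prior, and hence for some true distribution. ∎

### A.5. Proof of Theorem 3

The lower bound was proved in Section A.2. For the upper bound we use two standard inequalities.

- *Matrix Chernoff* (Tropp, 2012). Let independent positive semidefinite $d\times d$ matrices have norms at most $h$ and expectations summing to $aI_d$. Their sum has spectrum in $[a/2,3a/2]$ except with probability at most $2d\exp\{-a/(12h)\}$.
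- *Matrix Khintchine* (see Mackey et al., 2014). For even $p$, fixed symmetric $W_i$ and independent uniform signs $\sigma_i$, we have $(E\|\sum_i\sigma_iW_i\|_p^p)^{1/p}\le\sqrt p\,\|(\sum_iW_i^2)^{1/2}\|_p$.

Put $\vartheta=(v_1-v_0)/(v_1+v_0)<1$. Choose $C_0\ge1$ so large that
$$|\mathrm{tr}\,q(B_n)-L|\le d\vartheta^K/(1-\vartheta)\le n^{-1/2}\le\sqrt\Delta. \tag{12}$$
The hypothesis then makes $hK^3$ as small as we wish. Assign the observations to cells independently and uniformly. Then (3) fails with probability at most $2K^2d\exp\{-1/(12K^2h)\}<1$, so the required partition exists.

*Step 1: the mean.* Since $\sum_j\omega_j=1$, the error in block $l$ is
$$\delta_l=\beta_l^*-\beta=\sum_j\omega_{j+\nu_l}(\widehat\beta_{lj}-\beta).$$
Condition on all $|\varepsilon_i|$. We have $e^{\mathrm i\pi/K}\omega_j=\pm\omega_{j+1}$. Reversing the signs of the errors in one cell, or replacing $\nu_l$ by $\nu_l+1$, preserves the conditional law. So $\delta_l$ and $e^{\mathrm i\pi/K}\delta_l$ have the same conditional law. Considering homogeneous parts separately, every polynomial $F$ on $\mathbb C^d$ of degree less than $2K$ satisfies
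$$E\{F(\delta_l)\mid|\varepsilon_1|,\dots,|\varepsilon_n|\}=F(0). \tag{13}$$

Consider a monomial $\prod_i(e_i^*)^{2k_i}$ with $\sum_ik_i<K$. Its factors from block $l$ are powers of $\varepsilon_i-x_i^T\delta_{l+1}$. Some block $l_0$ contributes no factor. The signs in that block and $\nu_{l_0}$ then enter only through $\delta_{l_0}$. By independence of the blocks and (13), we may replace $\delta_{l_0}$ by zero without changing the expectation.

The factors from block $l_0-1$ now depend only on absolute errors. The same argument therefore replaces $\delta_{l_0-1}$ by zero. Continuing around the cycle gives
$$E\prod_i\{Z_i(e_i^*)^2\}^{k_i}=\prod_iEZ_i^{k_i}\,E\varepsilon_i^{2k_i}=\prod_is_i^{k_i}.$$
As $\mathrm{tr}\,q(D(z))$ is a polynomial in $z$ of degree less than $K$,
$$EL^*=\mathrm{tr}\,q(B_n). \tag{14}$$

*Step 2: the size of $B^*$.* We have $|\omega_j|=\sin\{\pi/(2K)\}\le2/K$. By (3), $\|\widehat\beta_{lj}-\beta\|^2\le2K^2\sum_{i\in I_{lj}}\varepsilon_i^2$. Consequently,
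$$\|\delta_l\|^2\le8K\sum_{i\in\text{block }l}\varepsilon_i^2 .$$
Each block has Gram matrix at most $3I_d/(2K)$. For fixed $\nu$, we can therefore write $e^*=(I_n-\Lambda)\varepsilon$, where $\|\Lambda\|\le C$ and each row of $\Lambda$ has squared norm at most $CKh$.

Let $p=4K$, so that $n^{1/p}\le e$. Gaussian moment bounds give
$$\big\|\max_i|\varepsilon_i|\big\|_{L^{2p}}\le C\sqrt K,\qquad\big\|\max_i|e_i^*-\varepsilon_i|\big\|_{L^{2p}}\le CK\sqrt h .$$
Thus replacing $(e_i^*)^2$ by $\varepsilon_i^2$ changes $B^*$ by a matrix whose operator norm has $L^p$ norm at most $C\sqrt{hK^3}$.

Let $\zeta_i$ be the real or the imaginary part of $Z_i\varepsilon_i^2-s_i$. These variables are independent and centered, and $\sum_i(\zeta_ix_ix_i^T)^2\preceq h\max_i\zeta_i^2\,I_d$. Symmetrization and the Khintchine inequality give
$$\big\|\,\|D(\zeta)\|\,\big\|_{L^p}\le2d^{1/p}\sqrt{ph}\,\big\|\max_i|\zeta_i|\big\|_{L^p}\le C\sqrt{hK^3}.$$
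Hence the $L^p$ norm of $\|I_d-B^*/\bar v\|$ is at most $\vartheta+C\sqrt{hK^3}\le(1+\vartheta)/2$. Now $q'(z)=\bar v^{-1}\sum_{k=0}^{K-2}(1-z/\bar v)^k$, and $4k\le p$ in this sum. Minkowski's inequality yields
$$E\|q'(B^*)\|^4\le C. \tag{15}$$

*Step 3: the variance.* The derivative of $\mathrm{tr}\,q(B^*)$ in $e_i^*$ is $2Z_ie_i^*x_i^Tq'(B^*)x_i$. Since $\|I_n-\Lambda\|\le C$,
$$\|\nabla_\varepsilon\,\mathrm{tr}\,q(B^*)\|^2\le C\|q'(B^*)\|^2\sum_ih_i^2|e_i^*|^2 .$$
By (15) and $E|e_i^*|^4\le C$, the expectation of the right side is at most $C\Delta$. The Gaussian Poincaré inequality and Jensen's inequality give
$$\mathrm{var}(L^*)\le v_1E\|\nabla_\varepsilon L^*\|^2\le C\Delta.$$
With (12) and (14), this completes the proof. ∎

### A.6. Proof of Theorem 4

We work within one group, with mean $\beta$, variances $s\in[v_0,v_1]^m$ and target $\lambda(s)=\log(m^{-1}\sum_js_j)$. Priors are used independently across groups.

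If $p$ is a homogeneous polynomial of degree $k\ge1$, then
$$p(2\partial_s)\lambda=(-1)^{k-1}2^k(k-1)!\,p(1,\dots,1)\Big(\sum_js_j\Big)^{-k}. \tag{16}$$
For an interval $I\subset[v_0,v_1]$, convolving $k$ smooth bump densities of width $|I|/k$ gives a density on $I$. Its derivative of order $j\le k$ has $L^1$ norm at most $(Ck/|I|)^j$. Let $\chi_{I,k}$ be the product of $m$ such densities. We write $\mathcal L^\dagger$ for the formal adjoint of a differential operator $\mathcal L$.

*Part (a).* Let $k=2^{m-1}$. The product
$$\prod_{\sigma\in\{-1,1\}^m}\Big(z_0+\sum_j\sigma_jz_j\Big)=p(z_0^2,z_1^2,\dots,z_m^2)$$
is even in each variable, and so defines a homogeneous polynomial $p$ of degree $k$. The absolute values of its coefficients sum to at most $(m+1)^{2k}$. Since $m$ is odd, $p(0,1,\dots,1)$ is an odd integer.

The density $f(y;\beta,s)$ of the group satisfies
$$2\partial_{s_j}f=\partial_{y_j}^2f,\qquad\Big(\partial_\beta+\sum_j\partial_{y_j}\Big)f=0.$$
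Hence $\mathcal Lf=0$ for $\mathcal L=p(\partial_\beta^2,2\partial_s)$. By (16), however, $\mathcal L\lambda$ has constant sign and
$$|\mathcal L\lambda|\ge(k-1)!\{2/(mv_1)\}^k.$$

Let $\chi(\beta,s)=\chi_0(\beta)\chi_{[v_0,v_1],k}(s)$. Here $\chi_0$ is a smooth compactly supported density, dilated until its first $2k$ derivatives have $L^1$ norms at most 1. Put $w=\mathcal L^\dagger\chi$. Integration by parts gives $\int w=0$ and $\int wf(y;\cdot)=0$ for every $y$. Moreover,
$$\Big|\int w\lambda\Big|\ge(k-1)!\{2/(mv_1)\}^k,\qquad\int|w|\le(m+1)^{2k}(Ck)^k .$$

The normalized positive and negative parts of $w$ are thus priors with identical marginal laws. Their means of $\lambda$ differ by at least $2(cm^{-3})^k$. Lemma 4(a) gives
$$R(L;\mathcal N)\ge d(cm^{-3})^k\ge d\exp(-C2^m\log m).$$
If $m\le(1-\alpha)\log_2\log n$, then $2^m\log m=o(\log n)$. A constant estimator supplies the matching upper bound.

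*Part (b).* The lower bound $c\sqrt\Delta$ is already proved. If $m>(\log n)^4$, Theorem 3 applies. Otherwise $\sqrt d\le\sqrt\Delta(\log n)^2$, so it suffices to achieve risk $\sqrt d\,n^{o(1)}$. We do this by extrapolation, in the spirit of Cook and Stefanski (1994).

Let $l=m-\lceil3\sqrt m\rceil$. Put $a_j=2^{-j}$ for $j\le l$ and $a_j=0$ for $j>l$, and define
$$F(z)=\log\Big\{m^{-1}\sum_js_j(1-za_j)^2\Big\},\qquad F(0)=\lambda(s).$$
The sum differs from $\sum_js_j$ by at most $v_1(2|z|+|z|^2)$. So for large $m$, the function $F-F(0)$ is analytic and bounded by 1 on a disc $|z|\le R_0=c\sqrt m$.

Consider the $2^{l-2}$ sign vectors $(\sigma_1,\dots,\sigma_l)$ with $\sigma_1=\sigma_2=1$. By Chebyshev's inequality, at least half of them satisfy $|\sum_{j\le l}\sigma_j-1|\le m-l$. As $m$ is odd, each of these extends to $\sigma\in\{-1,1\}^m$ with $\sum_j\sigma_j=1$.

The corresponding points $z=1/\sum_j\sigma_ja_j$ lie in $(1,2)$ and are separated by at least $2^{1-l}$. At each such point, the nonzero vector $\xi$ with entries $\sigma_j(1-za_j)$ sums to zero. Therefore
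$$\widehat F(z)=\log\{(\xi^TY)^2/m\}-E\log\chi_1^2$$
is unbiased for $F(z)$, and its variance is an absolute constant. Here $\chi_1^2$ denotes a chi-squared variable.

Take $k=\lceil3\log n/\log m\rceil$. The hypothesis gives $k\le2^{l-3}$ for large $n$. We can thus select $k$ of these points, $z_1<\dots<z_k$, with gaps at least $1/(8k)$. Their Lagrange weights for evaluation at zero, $w_i=\prod_{j\ne i}z_j/(z_j-z_i)$, satisfy
$$\sum_i|w_i|\le\sum_i\frac{(16k)^{k-1}}{(i-1)!(k-i)!}=\frac{(32k)^{k-1}}{(k-1)!}\le90^k .$$

By Cauchy's estimate, the Taylor polynomial of $F$ of degree $k-1$ has error at most $2(2/R_0)^k$ on $|z|\le2$. Hence, for large $m$, the bias of $\sum_iw_i\widehat F(z_i)$ is at most
$$2(180/R_0)^k\le2m^{-k/3}\le2/n.$$
Its standard deviation is at most $C90^k=n^{o(1)}$, since $m\to\infty$. Summing over the independent groups gives risk $\sqrt d\,n^{o(1)}$.

*Part (c).* Let $v=v_1-(v_1-v_0)/(4m^2)$ and $I=[v,v_1]$. Give $\beta$ the prior $N(0,v)$, independently of $s$. Given $s\in I^m$, the group has the centered normal density $f_s$ with covariance $V_s=\mathrm{diag}(s)+v\mathbf 1\mathbf 1^T$.

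Every sign vector $\sigma$ has $|\mathbf 1^T\sigma|\ge1$. Since $V_s\succeq v(I_m+\mathbf 1\mathbf 1^T)$,
$$\sigma^TV_s^{-1}\sigma\le\frac1v\Big(m-\frac1{m+1}\Big)\le\frac m{v_1}e^{-1/(4m^2)}. \tag{17}$$

For an integer $k\ge1$ and uniform $\sigma$, define $p$ by $p(z\circ z)=E_\sigma(\sigma^Tz)^{2k}$. Its coefficients are nonnegative, and $2^{-m}m^{2k}\le p(1,\dots,1)\le m^{2k}$. With $\mathcal L=p(2\partial_s)$, the heat equation gives $\mathcal Lf_s=E_\sigma(\sigma^T\nabla_y)^{2k}f_s$. The Hermite identity
$$\int\{(\sigma^T\nabla_y)^{2k}f_s\}^2/f_s=(2k)!\,(\sigma^TV_s^{-1}\sigma)^{2k},$$
together with (17) and Minkowski's inequality, shows that
$$\Big\{\int(\mathcal Lf_s)^2/f_s\Big\}^{1/2}\le J:=2^kk!\,(m/v_1)^ke^{-k/(4m^2)} .$$
By (16), $\mathcal L\lambda$ has constant sign and
$$|\mathcal L\lambda|\ge J\Omega,\qquad\Omega=k^{-1}2^{-m}e^{k/(4m^2)} .$$

Let $\chi=\chi_{I,k}$ and $w=\mathcal L^\dagger\chi$. For a constant $C_2\ge1$,
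$$\int|w|\le m^{2k}(Ckm^2)^k\le J(C_2m^3)^k.$$
Choose $k=\lfloor\log d/\{2\log(C_2m^3)\}\rfloor$ and $t=1/(4J\sqrt d)$, so that $t\int|w|\le1/4$. With $w_\pm$ the positive and negative parts of $w$, the functions
$$\pi_\pm=\Big(1-\frac t2\int|w|\Big)\chi+tw_\pm$$
are probability densities. They satisfy $\pi_\pm\ge\chi/2$ and $\pi_+-\pi_-=tw$.

The marginal densities $f_\pm$ differ by $t\int\chi\,\mathcal Lf_s\,ds$. By the Cauchy–Schwarz inequality,
$$\int(f_+-f_-)^2/f_-\le2t^2J^2=1/(8d).$$
Their $d$-fold products thus have chi-squared divergence at most $e^{1/8}-1$, and total variation distance less than $1/4$.

Under the two product priors, the means of $L$ differ by at least $\sqrt d\,\Omega/4$, while the standard deviations are $O(\sqrt d)$. Finally, $k\asymp\log n/\log m$, so $m\le(\log n)^{1/3-\alpha}$ implies $k/m^2\gg m+\log k$. Hence $\Omega\to\infty$. Chebyshev's inequality and Lemma 4(b) give $R(L;\mathcal N)\ge c\sqrt d\,\Omega$ for large $n$. ∎
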